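# Which Perturbations Are Optimal for Stochastic Multi-Armed Bandits with Light and Heavy Tailed Rewards?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider bandit policies that add an independent random perturbation, or a deterministic bonus, to each estimated reward and then act greedily. We give a formula for the worst-case regret of such a policy. It is tight up to a constant factor, uniformly in the number of arms $K$, the horizon $T$ and the perturbation. It covers Gaussian rewards and rewards whose $p$-th moment is at most $\nu$, where $1<p\le 2$.

Let $q=p/(p-1)$ and let $\bar\Phi$ be the standard normal tail. The formula shows that a fixed nonnegative perturbation attains the optimal rate in $T$ if and only if its tail lies, up to constants, between $\bar\Phi(x)^2$ and $x^{-2}$ for Gaussian rewards. For heavy-tailed rewards with the $p$-robust estimator, the range is from $e^{-qx}$ to $x^{-p}$. With the sample mean, it shrinks to the single tail $x^{-p}$.

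In particular, minimax optimality does not require robust estimation. The sample mean with a Pareto perturbation has regret $O((1+\nu)K^{1/q}T^{1/p})$ at every horizon, without knowing $\nu$.

## 1 Introduction

In a stochastic multi-armed bandit (MAB), an agent repeatedly selects one of $K$ arms and observes only the reward of that arm. Its regret is the expected loss relative to always selecting the best arm. A common way to explore is to perturb the estimate of each mean reward and select the largest result. Gaussian Thompson sampling and Boltzmann–Gumbel exploration have this form. So do fixed-horizon upper confidence bound (UCB) policies, whose perturbation is deterministic.

Kim and Tewari [12] asked how the regret depends on the distribution of the perturbation. Lee, Yang, Lim and Oh [16] took up this question for heavy-tailed rewards. They introduced a $p$-robust estimator with exponential error tails and bounded the regret through the quantiles of the perturbation.

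Two questions remain after this work. First, which perturbations are optimal? The known conditions are only sufficient. They ask, roughly, that the perturbation have a heavier tail than the estimation error, and the resulting upper and lower bounds match only for special families. Second, how far can a heavier perturbation compensate for a weaker estimator? To our knowledge, every existing minimax optimal policy for heavy-tailed rewards truncates, transforms or discards large observations.

In this paper, we answer both questions by determining the worst-case regret up to a constant factor. We require no density, log-concavity or regularity of the upper tail. For a fixed nonnegative perturbation with tail $\bar F$, the answer is as follows, with inequalities understood up to constants for large $x$.

| Rewards | Estimator | The rate in $T$ is optimal if and only if |
|---|---|---|
| Gaussian | sample mean | $\bar\Phi(x)^2\lesssim\bar F(x)\lesssim x^{-2}$ |
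| bounded $p$-th moment | $p$-robust | $e^{-qx}\lesssim\bar F(x)\lesssim x^{-p}$ |
| bounded $p$-th moment | sample mean | $\bar F(x)\asymp x^{-p}$ |

We make four contributions. First, we prove lower bounds for exploring too much and for exploring too little. Second, we prove a sharp inequality for the depth and duration of the periods in which an arm is underestimated. Third, we use it to obtain a matching upper bound for every $K$ and $T$. Finally, we derive a horizon-free, minimax optimal policy for heavy-tailed rewards that uses only sample means.

## 2 Preliminaries

**Stochastic Multi-Armed Bandits.** Let $T\ge K\ge2$, $p\in(1,2]$ and $q=p/(p-1)$. Arm $a$ has i.i.d. rewards $Y_{a,1},Y_{a,2},\dots$ with mean $r_a$, independently of the other arms. Its $n$-th selection reveals $Y_{a,n}$. We write $r^\star=\max_a r_a$ and $\Delta_a=r^\star-r_a$. If $a_t$ is the arm selected in round $t$, the regret is $\mathbb E\sum_{t\le T}\Delta_{a_t}$.

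An estimator $\hat r_a(n)$ is computed from the first $n$ rewards of arm $a$. We consider three models.

* In the *Gaussian model*, $p=q=2$. Rewards are normal with mean in $[-1,1]$ and variance in $[0,1]$. The estimator is the sample mean.
* In the *robust model*, $\mathbb E|Y_{a,k}|^p\le\nu$. The estimator is the $p$-robust estimator of [16],
$$\hat r_a(n)=n^{-1/q}\sum_{k\le n}\psi\big(Y_{a,k}/n^{1/p}\big),\qquad \psi(v)=\operatorname{sign}(v)\ln(1+|v|+\gamma|v|^p),$$
where $\gamma>0$ depends only on $p$. We set its scale parameter to one by rescaling the rewards.
* In the *plain model*, $\mathbb E|Y_{a,k}|^p\le\nu$ and the estimator is the sample mean.

We put $\nu=1$ in the Gaussian model. In all three models, gaps are at most $D=2\nu^{1/p}$.

**Perturbed Exploration.** A policy is given by distributions $F_1,F_2,\dots$, which may depend on $K$ and $T$. It first selects each arm once. In each later round, an arm $a$ that has been selected $n$ times receives the *score*
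$$\hat r_a(n)+G_{t,a}\,n^{-1/q},\qquad G_{t,a}\sim F_n,$$
using fresh independent randomness. We call $n$ the *count* of the arm. The policy selects an arm with the largest score, breaking ties by any fixed rule.

We write $G_n$ for a variable with law $F_n$, and $\bar F_n(x)=\mathbb P(G_n>x)$. The supremum of the regret over the instances of the model is $\mathcal R^*$. For every bandit policy, this supremum is at least a constant multiple of
$$L=K^{1/q}T^{1/p}$$
by [5, Theorem 2] and [14, Theorem 15.2]. A policy that attains this order is *minimax optimal*.

**Related Work.** Randomized indices of this form go back to Bather [4]. Agrawal and Goyal [1] found the rate $\sqrt{KT\ln K}$ for Gaussian Thompson sampling. Gumbel perturbations were analyzed in [6], and sub-Weibull and bounded perturbations in [12]. MOSS [3], MOTS [10] and $\epsilon$-exploring Thompson sampling [11] are particular designs that attain $\sqrt{KT}$.

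For heavy-tailed rewards, Bubeck et al. [5] introduced robust UCB, and [2] attained the optimal asymptotic constant. The best bound of [16] is $L\ln K$, with a constant that is exponential in the unknown $\nu$. Wei and Srivastava [21] and Lee and Lim [15] attained the order $L$ with robust estimators and horizon-dependent bonuses. The cost of not knowing $\nu$ or $p$ is studied in [7, 8].

Our sample-mean policies also have precedents. Optimistic initial values are a textbook heuristic [19], and Simchi-Levi et al. [18] used a bonus proportional to $1/n$ for light-tailed rewards. A Fréchet perturbation of shape two is optimal for bounded adversarial losses with importance weighting [9]. Liu [17] showed that online convex optimization with heavy-tailed gradients needs no clipping.

We borrow Lemma 1 from [1] and the use of noiseless instances from [1, 6, 12, 16]. The idea of comparing against several nearly optimal arms appears in [13].

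## 3 Two Sources of Sub-Optimality

We assume the following throughout.

**Assumption 1.** For each $x\ge0$, $\bar F_n(x)$ is nonincreasing in $n$. For some $\rho>0$ and all $n$,
$$\mathbb P(G_n\ge0)\ge\rho,\qquad \mathbb E\max(-G_n,0)^{q+1}\le1/\rho .$$

Every fixed distribution on $[0,\infty)$ satisfies this with $\rho=1$. Gaussian and Gumbel perturbations, MOSS and MOTS also satisfy it. From now on, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $p$, $\nu$ and $\rho$, unless stated otherwise.

A large perturbation wastes rounds on inferior arms. To measure this, define
$$b_n=\min\{x\ge0:\ T\bar F_n(x)\le n\},\qquad \mathrm{Over}=K\max_{1\le n\le T/K}\min\{n,\ n^{1/p}b_n\}.$$
Thus $b_n$ is the level that $G_n$ exceeds about $n$ times in $T$ draws.

A small perturbation fails to rescue an underestimated optimal arm. This cost depends on the estimator through the following functions.

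| Model | $\theta(x)$ | $\kappa(x)$ | $m_0(x)$ |
|---|---|---|---|
| Gaussian | $\bar\Phi(x)$ | $\lceil1+x\rceil^2$ | $1$ |
| robust | $e^{-x}$ | $1$ | $1$ |
| plain | $(1+x)^{1-p}$ | $1$ | $\lceil(1+x)^q\rceil$ |

Let $m(x)$ be the least integer $m\ge m_0(x)$ with $T\bar F_{m\kappa(x)}(x)\le m$, and define
$$\mathrm{Under}=T\sup_{x\ge0}\ \theta(x)\,m(x)^{-1/q}.$$
Informally, $\theta(x)$ weighs an estimation error of size $xn^{-1/q}$, and such an error lasts for about $n/\kappa(x)$ selections. The floor $m_0$ reflects the bound on the gaps. When $F_n=F$ for all $n$, we simply have $m(x)=\max\{m_0(x),\lceil T\bar F(x)\rceil\}$.

**Theorem 1.** In all three models, $\mathcal R^*\gtrsim L+\mathrm{Over}$. Moreover, $\mathcal R^*\gtrsim\mathrm{Under}$ in the robust and plain models, and in the Gaussian model when the perturbations are nonnegative. For signed perturbations in the Gaussian model, $\mathcal R^*\gtrsim T\bar\Phi(b_1+C)$ for a constant $C$.

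The proof is in Appendix A. The first bound uses noiseless rewards. For the others, only the optimal arm is noisy, and its estimate stays low for more selections than the perturbation is likely to give it.

## 4 Perturbed Exploration with and without a Robust Estimator

The upper bound rests on an inequality for the whole trajectory of an estimator. Consider one arm with mean $r$, and fix $0<d\le D$. Define
$$z_n=n^{1/q}\big(r-d-\hat r(n)\big),\qquad 
\Lambda=\sum_{n:\,z_n>0}\theta(z_n)^{-q}+\sup_{n:\,z_n>0}\frac{n}{\kappa(z_n)}\,\theta(z_n)^{-q},\tag{1}$$
where an empty supremum is zero.

**Theorem 2.** In each model, for all $s>0$,
$$\mathbb P(\Lambda\ge s)\lesssim \frac1{d\,s^{1/q}} .$$
In the plain model, also $\mathbb P(\exists n: z_n\ge x)\lesssim 1/(d\,x^p)$ for all $x\ge1$.

The proof is in Appendix B. The variable $\Lambda$ controls the time needed to recover from underestimation. Earlier analyses bound the mean of that time, which leads them to perturbations with heavier tails than the error. Theorem 2 remains useful when the mean is infinite.

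### 4.1 Tight Regret Analysis for General Perturbations

**Theorem 3.** In all three models, $\mathcal R^*\lesssim L+\mathrm{Over}+\mathrm{Under}$. Hence, for all $T\ge K\ge2$,
$$\boxed{\ \mathcal R^*\asymp L+\mathrm{Over}+\mathrm{Under}\ }\tag{2}$$
in the robust and plain models, and in the Gaussian model with nonnegative perturbations. For signed perturbations in the Gaussian model, (2) holds whenever $\mathrm{Under}\lesssim L+\mathrm{Over}$.

The proof is in Appendix C. An inferior arm is selected because its estimate is too high, because its perturbation is too high, or because every score is too low. Theorem 2 bounds the last cost at each dyadic scale of gaps. Adding these bounds would lose a logarithm. However, an instance with many scales also has several good arms, and all of them must be underestimated. Using two such arms makes the sum converge.

In the two heavy-tailed models, (2) depends on the policy only through the sequence $b_n$. A randomized policy therefore has the same order of worst-case regret as the deterministic policy with $G_n=b_n$. The advantage of randomizing is that one distribution generates this bonus for every horizon at once.

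### 4.2 Regret of Various Perturbations

**Corollary 1.** Let $F_n=F$ for all $n$, where $F$ may depend on $K$ but not on $T$. In the Gaussian model, let $F$ be supported on $[0,\infty)$. Then $\Gamma_K=\sup_{T\ge K}\mathcal R^*/L$ satisfies
$$\Gamma_K\asymp 1+\sup_{x\ge0}\Big\{x\min\big(1,K\bar F(x)\big)^{1/p}+\frac{\theta(x)}{(K\bar F(x))^{1/q}}\Big\}.\tag{3}$$
In particular, for fixed $K$, we have $\mathcal R^*=O(T^{1/p})$ if and only if there is a constant $C_F$ such that
$$\theta(x)^q/C_F\ \le\ \bar F(x)\ \le\ C_F\,x^{-p}\qquad\text{for all }x>0.\tag{4}$$

Table 1 gives examples. The proofs for this subsection and the next are in Appendix D.

| Model | Perturbation | $\Gamma_K$ | $\mathcal R^*$ for fixed $K$ |
|---|---|---|---|
| Gaussian | $\mathcal N(0,v)$, $v\ge1/2$ | $\sqrt{\ln K}$ | $\sqrt T$ |
| Gaussian | $\mathcal N(0,v)$, $0<v<1/2$ | $\infty$ | $T^{1-v+o(1)}$ |
| Gaussian | Gumbel | $\ln K$ | $\sqrt T$ |
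| Gaussian | $\mathcal N(0,1)$ with probability $1/K$, else $0$ | $1$ | $\sqrt T$ |
| robust | exponential or Gumbel, scale $\lambda\ge1/q$ | $\ln K$ | $T^{1/p}$ |
| robust | exponential or Gumbel, scale $\lambda<1/q$ | $\infty$ | $T^{1-\lambda}$ |
| robust | Weibull, shape $k<1$ | $(\ln K)^{1/k}$ | $T^{1/p}$ |
| robust | Pareto or Fréchet, shape $\alpha\ge p$ | $K^{1/\alpha}$ | $T^{1/p}$ |
| robust | unit exponential with probability $1/K$, else $0$ | $1$ | $T^{1/p}$ |
| robust, plain | Pareto, shape $\alpha<p$ | $\infty$ | $T^{q/(q+\alpha)}$ |
| plain | Pareto, shape $\alpha>p$ | $\infty$ | $T^{1-p/(q+\alpha)}$ |
| plain | $\mathcal N(0,1)$ | $\infty$ | $T/(\ln T)^{p/2}$ |
| plain | Pareto, shape $p$, scale $K^{-1/p}$ | $1$ | $T^{1/p}$ |

**Table 1.** All entries are both upper and lower bounds. Constants may depend on the fixed parameters of the distribution, and in the last column on $K$.

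The table recovers the known rates of [1, 6, 11, 16] and identifies where they fail. For example, Thompson sampling keeps the rate $\sqrt T$ when its posterior variance is halved, but not when it is reduced further. Pareto perturbations work with the $p$-robust estimator exactly when $\alpha\ge p$, whereas [16] required $\alpha>p^2/(p-1)$. By (3) and (4), no distribution that is independent of $K$ and $T$ improves the factor $\ln K$ of [16].

**Corollary 2.** Let $G_n=g_n$ be deterministic, with $g_1\ge g_2\ge\dots\ge0$. Then
$$\mathcal R^*\asymp L+K\max_{n\le T/K}\min\{n,n^{1/p}g_n\}+T\sup_{n\ge1}w_n,$$
where, in the Gaussian, robust and plain models respectively,
$$w_n=\frac{e^{-g_n^2/2}}{\sqrt n+g_n},\qquad w_n=\frac{e^{-g_n}}{n^{1/q}},\qquad w_n=\frac{(1+g_n)^{1-p}}{n^{1/q}+g_n}.$$

For example, let $\ln_+=\max(\ln,0)$. The MOSS bonus $g_n^2=\eta\ln_+(T/(Kn))$ is minimax optimal in the Gaussian model exactly when $\eta\ge1$. The bonus $g_n=\eta\ln_+(T/(Kn))$ is minimax optimal in the robust model exactly when $\eta\ge1/q$.

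### 4.3 The Sample Mean Is Minimax Optimal

In the plain model, $\theta(x)^q=(1+x)^{-p}$, so the two sides of (4) meet. This leads to the following policy.

> **Algorithm 1. Pareto-perturbed sample mean**
>
> **Require:** $p$ and any $c>0$.
> 1. Select each arm once.
> 2. In each later round $t$, draw independent uniform variables $U_{t,a}$ on $(0,1)$.
> 3. With $\bar Y_a$ the sample mean and $n_a$ the count of arm $a$, select
> $$a_t\in\arg\max_a\ \Big\{\bar Y_a+c\,(KU_{t,a})^{-1/p}\,n_a^{-1/q}\Big\}.$$

**Corollary 3.** Suppose $\mathbb E|Y_{a,k}|^p\le\nu$ for all arms. There is a constant $C_p$, depending only on $p$, such that the following hold for all $T\ge K$.

(a) Algorithm 1 has regret at most $C_p\,(c+\nu c^{1-p})\,K^{1/q}T^{1/p}$.

(b) For any $B>0$, the policy with score $(B+\sum_{k\le n}Y_{a,k})/n$ has regret at most $C_p\,(KB+\nu TB^{1-p})$.

With $c=\nu^{1/p}$, part (a) matches the minimax lower bound in $\nu$, $K$ and $T$. With $c=1$, it needs neither $\nu$ nor $T$. Compared with [16], it removes $\ln K$, replaces the exponential dependence on $\nu$ by a linear one, and stores only two numbers per arm. The policy in (b) does not involve $p$, so its bound holds for all $p$ simultaneously.

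Robust estimators still matter when gaps are large. For large $T$, every policy in our class for the plain model has regret $\gtrsim L$ on some instance whose nonzero gaps are of constant order (Appendix D). Robust UCB has logarithmic regret on such instances.

## 5 Conclusion

We have determined the worst-case regret of perturbed exploration and obtained necessary and sufficient conditions for its optimality. The heaviest admissible tail is set by the moment order of the rewards. The lightest is set by the estimator. For the sample mean under heavy tails, the two coincide.

One gap remains within our setting. For signed perturbations in the Gaussian model, we prove a weaker lower bound than $\mathrm{Under}$. We also do not treat perturbations that depend on the round or are coupled across arms [20], and we do not characterize gap-dependent regret.

## 6 Broader Impact

This work is theoretical and reports no experiments. Its formulas can be used to check an exploration rule before deployment. For instance, they show that Gaussian Thompson sampling can have nearly linear regret when rewards only have a bounded variance.

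---

Appendices A, B and C prove Theorems 1, 2 and 3. Appendix D proves the corollaries and Table 1. We write $\mathcal Y$ for the collection of all reward sequences, drawn in advance. For $x\ge0$, we use the standard facts that $\bar\Phi(x)\asymp e^{-x^2/2}/(1+x)$ and that $\bar\Phi(x)e^{x^2/2}$ is decreasing.

## A Regret Lower Bounds

### A.1 Rounds in Which Every Score Is Low

**Lemma 1.** Fix an arm $j$ and $y\in\mathbb R$, and let
$$Q_n=\mathbb P\big(\hat r_j(n)+G_nn^{-1/q}>y\mid\mathcal Y\big).$$
Given $\mathcal Y$, the expected number of rounds $t>K$ in which all scores are at most $y$ is at most $\sum_n(1-Q_n)/Q_n$. For any $h>0$, the terms with $\hat r_j(n)\ge y+h$ contribute $\lesssim h^{-q}$ to this sum.

*Proof.* For the first claim, we may assume that every $Q_n$ is positive. Condition on $\mathcal Y$ and on the past, and suppose arm $j$ has count $n$. Let $\Pi$ be the probability that all other scores are at most $y$. All scores are at most $y$ with probability $(1-Q_n)\Pi$, while arm $j$ is selected with probability at least $Q_n\Pi$. Arm $j$ is selected at count $n$ at most once. Summing over rounds and counts proves the claim.

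If $\hat r_j(n)\ge y+h$, Assumption 1 gives $Q_n\ge\rho$ and
$$1-Q_n\le\min\{1,\ \rho^{-1}(hn^{1/q})^{-q-1}\}.$$
The integral of the right side over $n\in(0,\infty)$ is a constant times $h^{-q}$. ∎

### A.2 Over-Exploration

Fix $n\le T/K$ with $b_n>0$. Let $d=c_0\min(1,b_nn^{-1/q})$ for a small constant $c_0$. Arm 1 always pays $0$ and the other arms always pay $-d$. The estimate of arm 1 is $0$. The other estimates are at least $-(1+\gamma)d$, since $\psi(v)\le(1+\gamma)v$ on $[0,1]$.

Let $V_t$ count the sub-optimal selections in the first $t$ rounds. It suffices to show that $\mathbb EV_T\gtrsim Kn$. This follows from the initial rounds if $n<16$. It is also immediate if $\mathbb P(V_T>(K-1)n/16)\ge1/2$.

In the remaining case, consider a round $t>3T/4$. With probability at least $1/2$, we have $V_{t-1}\le(K-1)n/16$. On this event, arm 1 has count at least $T/2\ge n$, and at least $(K-1)/2$ other arms have count at most $n/8$.

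Given such a past, the score of arm 1 is at most $b_nn^{-1/q}$ with probability at least $1-n/T\ge1/2$. Each arm with count at most $n/8$ draws a perturbation of at least $b_n$ with probability at least $n/T$, by monotonicity and the minimality of $b_n$. Its score is then at least
$$8^{1/q}b_nn^{-1/q}-(1+\gamma)d>b_nn^{-1/q},$$
provided $c_0$ is small. Thus a sub-optimal arm is selected in round $t$ with probability at least
$$\tfrac14\big(1-(1-n/T)^{(K-1)/2}\big)\gtrsim Kn/T.$$
Summing over $t$ gives $\mathbb EV_T\gtrsim Kn$. Hence $\mathcal R^*\gtrsim\mathrm{Over}$.

### A.3 Under-Exploration

**Lemma 2.** Let arm 1 have mean $d>0$, and let the other arms always pay $0$. Suppose $T\bar F_n(x)\le m$, where $x\ge0$ and $m,n$ are positive integers. Put $h=C_1m^{-1/q}$ for a sufficiently large constant $C_1$. If the perturbations are nonnegative, we may instead put $h=0$.

Let $\mathcal E$ be an event determined by $\mathcal Y$ on which at least $m$ integers $k\in[n,T/16]$ satisfy
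$$\hat r_1(k)+xk^{-1/q}<-h.\tag{5}$$
Then the regret is at least $Td\,\mathbb P(\mathcal E)/16$.

*Proof.* Condition on reward sequences in $\mathcal E$. Note that $T\ge16$, and consider the first $\lfloor T/4\rfloor$ rounds. If arm 1 is selected more than $T/16$ times, it is selected at each of the $m$ counts in (5). In each such round, either its perturbation exceeds $x$ or every score is below $-h$.

The expected number of rounds of the first kind is at most $(T/4)(m/T)=m/4$. By Lemma 1 for arm 2, the expected number of the second kind is $\lesssim h^{-q}$, hence at most $m/4$ for large $C_1$. There are none if the perturbations are nonnegative.

By Markov's inequality, arm 1 is selected at most $T/16$ times with probability at least $1/2$. At least $T/8$ selections are then sub-optimal. ∎

Now fix $x\ge0$, and put $m=m(x)$ and $n=m\kappa(x)$. We must show that
$$\mathcal R^*\gtrsim T\theta(x)m^{-1/q}.\tag{6}$$
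The function $\theta\kappa^{1/q}$ is bounded. So if $n>T/48$, the right side is $\lesssim T^{1/p}\le L$, and (6) holds. Assume $n\le T/48$.

**Plain and robust models.** Here $n=m$. Choose $c_1\in(0,1]$ with $c_1^p\le\nu/2$, and set

* $u=1+x$ and $\mu=c_1um^{-1/q}$ in the plain model;
* $u=e^{x/p}$ and $\mu=c_1m^{-1/q}$ in the robust model.

In both cases $\mu\le c_1$, since $m\ge m_0(x)$. Let $y=C_2um^{1/p}$ for a large constant $C_2$, and let $\eta=\min(\nu/2,c_1/4)\,y^{-p}$.

Arm 1 pays $-y$ with probability $\eta$ and $\mu$ otherwise. Its $p$-th moment is at most $\nu$. Since $\eta\le1/4$ and $\eta y\le\mu/4$, its mean is at least $\mu/2$. Let $\mathcal E$ be the event that $-y$ appears among its first $m$ rewards. Then $\mathbb P(\mathcal E)\ge m\eta/2\gtrsim u^{-p}$.

Suppose $\mathcal E$ occurs and $m\le k<2m$. In the plain model,
$$\hat r_1(k)+xk^{-1/q}\le\mu-\frac{y}{2m}+um^{-1/q}\le(2-C_2/2)\,um^{-1/q}.$$
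In the robust model,
$$k^{1/q}\hat r_1(k)+x\le k\psi(\mu k^{-1/p})-\psi(yk^{-1/p})+x\le2(1+\gamma)-\ln(\gamma C_2^p/2).$$
Thus (5) holds for large $C_2$. Lemma 2 gives regret $\gtrsim T\mu u^{-p}$, which is (6) in both models.

**Gaussian model, nonnegative perturbations.** Put
$$u=\lceil1+x\rceil,\qquad n=mu^2,\qquad d=\frac1{u^2\sqrt m},\qquad v=x+\frac8u .$$
Then $v\asymp u$ and $\bar\Phi(v)\asymp\bar\Phi(x)$. Let arm 1 have law $\mathcal N(d,1)$. Write $S_k=\sum_{i\le k}(d-Y_{1,i})$ and $Z_k=S_k/\sqrt k$. Condition (5) with $h=0$ reads $S_k>x\sqrt k+dk$.

Let $J$ count the integers $k\in(n,2n]$ with $Z_k>v$, so that $\mathbb EJ=n\bar\Phi(v)$. For $j\le k$ in this range, the correlation $\varrho=\sqrt{j/k}$ of $Z_j$ and $Z_k$ satisfies $1-\varrho\ge(k-j)/(4n)$. By considering $Z_j+Z_k$, we get
$$\mathbb P(Z_j>v,\ Z_k>v)\le\bar\Phi\Big(v\sqrt{2/(1+\varrho)}\Big)\le\bar\Phi(v)\,e^{-v^2(k-j)/(16n)}.$$
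Hence $\mathbb EJ^2\lesssim n\bar\Phi(v)(1+n/v^2)\lesssim nm\bar\Phi(v)$, and
$$\mathbb P(J>0)\ge(\mathbb EJ)^2/\mathbb EJ^2\gtrsim u^2\bar\Phi(x).$$

On $\{J>0\}$, let $\tau$ be the first such integer. Then $S_\tau>x\sqrt\tau+8\sqrt m$. By the strong Markov property and Kolmogorov's inequality, with conditional probability at least $3/4$ we have $S_k\ge S_\tau-2\sqrt m$ for all $\tau\le k<\tau+m$. These $k$ are at most $3n\le T/16$. They satisfy $x\sqrt k\le x\sqrt\tau+\sqrt m/2$ and $dk\le3\sqrt m$, so (5) holds. Lemma 2 gives regret $\gtrsim Tdu^2\bar\Phi(x)$, which is (6).

**Gaussian model, signed perturbations.** For $T\ge16$, apply Lemma 2 with $m=n=1$, $x=b_1$, rewards $\mathcal N(1,1)$ and $\mathcal E=\{Y_{1,1}<-b_1-C_1\}$. For $T<16$, use $\mathcal R^*\gtrsim L$. This completes the proof of Theorem 1. ∎

## B Bounds on the Error of the Estimators

In this appendix, $N$ ranges over $1,2,4,\dots$, and *block $N$* is the set of counts $N\le n<2N$. We put $y_N=dN^{1/q}$ and $Z_n=n^{1/q}(r-\hat r(n))$, so that $z_n\le Z_n-y_N$ in block $N$.

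To prove the first part of Theorem 2, it suffices to bound $\mathbb P(\Lambda>Cs)$ for some constant $C$. We may assume $ds^{1/q}\ge1$.

### B.1 The Robust Model

The summands of the $p$-robust estimator change with $n$. The next lemma extends its fixed-sample tail bound [16] to a whole block, with no loss in the exponent.

**Lemma 3.** Let $X_N=\max_{N\le n<2N}|Z_n|$. Then $\mathbb P(X_N>x)\lesssim e^{-x}$ for all $x\in\mathbb R$.

*Proof.* Let $\chi(u)$ be the projection of $u$ onto $[-1,1]$. For all $\lambda\in[0,1]$,
$$|\psi(\lambda u)-\lambda\chi(u)|\le\ln(1+C|u|^p).$$
For $|u|\le1$, this follows from $|\psi(v)-v|\lesssim|v|^p$ on $[-1,1]$. For $|u|>1$, the left side is at most $1+\ln((2+\gamma)|u|^p)$.

Put $u_k=Y_k/N^{1/p}$ and $\xi_k=\mathbb Eu_k-\chi(u_k)$. With $\lambda=(N/n)^{1/p}$, we have $Z_n=\sum_{k\le n}(\lambda\mathbb Eu_k-\psi(\lambda u_k))$. Therefore
$$e^{|Z_n|}\le\sum_{\sigma=\pm1}\ \prod_{k\le n}e^{\sigma\xi_k}(1+C|u_k|^p),$$
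and the factors no longer depend on $n$.

The variables $\xi_k$ are bounded, and each of $|\mathbb E\xi_k|$, $\mathbb E\xi_k^2$ and $\mathbb E|u_k|^p$ is $\lesssim1/N$. So each factor has mean at most $1+C'/N$. After division by $(1+C'/N)^n\le e^{2C'}$, each product is a nonnegative supermartingale. Ville's inequality finishes the proof. ∎

Block $N$ contributes at most $3Ne^{q(X_N-y_N)}$ to $\Lambda$. Let $\omega_N=\min(y_N,1/y_N)$, so that $\sum_N\omega_N\lesssim1$. By Lemma 3, the contribution exceeds $3s\omega_N$ with probability
$$\lesssim e^{-y_N}\Big(\frac{N}{s\omega_N}\Big)^{1/q}=\frac{y_Ne^{-y_N}\omega_N^{-1/q}}{ds^{1/q}}.$$
The numerators have a bounded sum, because $y_N$ is a geometric sequence and $q\ge2$. This proves Theorem 2 in the robust model.

### B.2 The Plain Model

Put $\xi_k=r-Y_k$, $S_n=\sum_{k\le n}\xi_k$ and $X_N=\max_{n<2N}|S_n|$. Then $z_n=(S_n-dn)n^{-1/p}$. We use a standard truncation bound of Fuk–Nagaev type:
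$$\mathbb P(X_N\ge u)\lesssim N\,\mathbb E\min(1,|\xi_1/u|^4)+(N/u^p)^2.\tag{7}$$

To verify it, we may assume that $N/u^p$ is small. Replace $\xi_k$ by $\xi_k'=\xi_k\mathbb I[|\xi_k|\le u]$. This changes the sums with probability at most $2N\,\mathbb P(|\xi_1|>u)$. It shifts their means by at most $2Nu^{1-p}\mathbb E|\xi_1|^p\le u/2$. The centered truncated sum has fourth moment $\lesssim N\,\mathbb E(\xi_1')^4+(Nu^{2-p})^2$, so Doob's inequality gives (7). In particular, $\mathbb P(X_N\ge u)\lesssim N/u^p$.

Since $\theta(z)^{-q}=(1+z)^p$, block $N$ contributes $\lesssim N+X_N^p$ to $\Lambda$. It contributes nothing if $X_N\le dN$. Let $N_0=s^{1/p}/d\le s$, and consider the event that
$$X_N\le dN\ \text{ for all }N\ge N_0,\qquad X_N^p\le s\sqrt{N/N_0}\ \text{ for all }N<N_0.$$
On this event, $\Lambda\lesssim s$. The probability that it fails is
$$\lesssim\sum_{N\ge N_0}\frac{N}{(dN)^p}+\sum_{N<N_0}\frac{\sqrt{NN_0}}{s}\lesssim\frac{N_0}s=\frac1{ds^{1/q}}.$$

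For the second claim of Theorem 2, apply (7) with $u=xN^{1/p}+dN$ and sum over the blocks. The first terms sum to $\lesssim x^{-p}$, because
$$\sum_NN\min\big(1,|\xi_1/x|^4N^{-4/p}\big)\lesssim|\xi_1/x|^p.$$
The second terms are $(x+y_N)^{-2p}\le x^{-p}/y_N$, and they sum to $\lesssim x^{-p}/d$. Since $d\le D$, the claim follows.

### B.3 The Gaussian Model

We have $\theta(z)^{-2}\asymp(1+z)^2e^{z^2}$ and $\theta(z)^{-2}/\kappa(z)\asymp e^{z^2}$. Both right sides increase with $z$, so we may assume that the variance is one.

We first show that, for $v\ge0$,
$$\mathbb P\Big(\max_{N\le n<2N}Z_n\ge v\Big)\lesssim(1+v)e^{-v^2/2}.\tag{8}$$
Embed the walk $\sqrt nZ_n$ in a Brownian motion, and divide $[N,2N]$ into $j=\lceil1+v^2\rceil$ equal intervals. By the reflection principle, the boundary $v\sqrt t$ is reached in a given interval with probability at most $2\bar\Phi(v/\sqrt{1+1/j})\lesssim\bar\Phi(v)$. A union bound gives (8).

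Put $x_N=\sqrt{\ln_+(s/N)}$ and $v_N=(1+x_N)y_N$. If $x_N\ge9$, then $v_{2N}\ge1.2\,v_N$. Only a bounded number of blocks $N<s$ have $x_N<9$. Hence
$$\sum_{N<s}v_Ne^{-v_N/3}\lesssim1.\tag{9}$$

By (8) with $v=x_N+y_N$, the probability that $z_n>x_N$ somewhere in block $N$ is
$$\lesssim(1+x_N)\,e^{-x_N^2/2}\,e^{-v_N}.$$
For $N<s$, this equals $v_Ne^{-v_N}/(d\sqrt s)$. For $N\ge s$, it equals $e^{-y_N}\le1/y_N$. So, outside an event of probability $\lesssim1/(d\sqrt s)$, we have $z_n\le x_N$ throughout every block. In that case the supremum in (1) is $\lesssim\max_{N<s}Ne^{x_N^2}=s$.

It remains to bound the sum in (1) over the counts with $0<z_n\le x_N$. Fix $N<s$, and write $x=x_N$ and $y=y_N$. The expected contribution of block $N$ is
$$\lesssim N\int_0^x(1+z)^2e^{z^2/2-zy-y^2/2}\,dz.$$
For $0\le z\le x$, we have $z^2/2\le x^2/2-x(x-z)/2$. Treating $z\ge x/2$ and $z<x/2$ separately also gives
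$$zy+y^2/2+x(x-z)/4\ \ge\ (1+x)y/3-1.$$
The expected contribution is therefore
$$\lesssim Ne^{x^2/2}e^{-v_N/3}(1+x)^2\int_0^xe^{-x(x-z)/4}\,dz\ \lesssim\ \frac{\sqrt s}{d}\,v_Ne^{-v_N/3}.$$
By (9) and Markov's inequality, the total exceeds $s$ with probability $\lesssim1/(d\sqrt s)$. This completes the proof of Theorem 2. ∎

## C Regret Upper Bound

Put $H=L+\mathrm{Over}+\mathrm{Under}$, $\epsilon=H/T$ and $C_0=4+D$. Since $\epsilon\ge(K/T)^{1/q}$, we have $K\epsilon^{1-q}\le L$.

The initial rounds cost at most $KD\lesssim L$. Arms with $\Delta_a\le2C_0\epsilon$ cost $\lesssim H$ in total. In every other round, if the selected arm $a$ has count $n$, at least one of the following holds:

1. $\hat r_a(n)>r_a+\Delta_a/4$;
2. $G_{t,a}\,n^{-1/q}>\Delta_a/4$;
3. every score is at most $r^\star-\Delta_a/2$.

We show that each type of round costs $\lesssim H$.

### C.1 The Estimate Is Too High

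Let $V_a$ count the selections of type 1 of arm $a$. They occur at distinct counts. In the robust model, Lemma 3 gives
$$\mathbb EV_a\lesssim\sum_ne^{-\Delta_an^{1/q}/4}\lesssim\Delta_a^{-q}.$$
The total cost is $\lesssim K\epsilon^{1-q}\le L$.

In the other two models, let $M_{a,t}$ be the sum of the centered rewards received from arm $a$ up to round $t$. This is a martingale in $t$. If $V_a>0$, the last selection of type 1 occurs at a count of at least $V_a$. Hence $\Delta_aV_a\le4\max_{t\le T}|M_{a,t}|$.

Let $T_a$ be the final count of arm $a$. The Burkholder–Davis–Gundy inequality and $p\le2$ give
$$\mathbb E\max_{t\le T}|M_{a,t}|^p\lesssim\sum_{t\le T}\mathbb E|M_{a,t}-M_{a,t-1}|^p\lesssim\mathbb ET_a.$$
By Hölder's inequality, the total cost is $\lesssim\sum_a(\mathbb ET_a)^{1/p}\le L$.

### C.2 The Perturbation Is Too High

Let $n=\lceil C_0H/(K\Delta_a)\rceil$. Since $\Delta_a>2C_0\epsilon$, we have $n\le\lceil T/(2K)\rceil\le T/K$. The definition of $\mathrm{Over}$ gives
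$$\min(1,b_nn^{-1/q})\le\frac{H}{Kn}\le\frac{\Delta_a}{C_0}<1,$$
so $b_n\le\Delta_an^{1/q}/4$.

Once arm $a$ has count at least $n$, a selection of type 2 requires $G_{t,a}>b_n$. This has conditional probability at most $n/T$ in each round. The expected number of selections of type 2 is thus at most $2n$. Summing $2n\Delta_a$ over the arms gives at most $2C_0H+2KD\lesssim H$.

### C.3 Every Score Is Too Low

**Lemma 4.** For any arm and any $0<d\le D$, define $z_n$ by (1) and put $W=\sum_{n:\,z_n>0}1/\bar F_n(z_n)$. Then
$$\mathbb P(W>t)\lesssim\frac\epsilon d\Big(\frac Tt\Big)^{1/q}\qquad\text{for }0<t\le T.$$

*Proof.* We may assume that $\epsilon$ is smaller than a suitable constant, since otherwise the bound is trivial. Consider the event that $\Lambda<t/(2T\epsilon^q)$. In the plain model, also require that $(1+z_n)^p<1/(2\epsilon)$ whenever $z_n>0$. By Theorem 2, this event fails with probability $\lesssim(\epsilon/d)(T/t)^{1/q}$. We show that it implies $W\le t$.

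Take $n$ with $x=z_n>0$, and let $m=m(x)$. Since $\mathrm{Under}\le T\epsilon$,
$$m\ \ge\ \epsilon^{-q}\theta(x)^q\ >\ \Lambda\,\theta(x)^q\ \ge\ 1+n/\kappa(x).$$
Thus $m\ge2$ and $n\le(m-1)\kappa(x)$.

We also have $m>m_0(x)$. This needs checking only in the plain model. There, $p+q=pq$ gives
$$m\ge\epsilon^{-q}(1+x)^{-p}>2^q(1+x)^q\ge m_0(x).$$
By monotonicity and the minimality of $m(x)$,
$$T\bar F_n(x)\ \ge\ T\bar F_{(m-1)\kappa(x)}(x)\ >\ m-1\ \ge\ \tfrac12\epsilon^{-q}\theta(x)^q.$$
Summing the reciprocals over $n$ gives $W\le2T\epsilon^q\Lambda<t$. ∎

Group the arms with $\Delta_a>2C_0\epsilon$ by the number $d\in\{2^i:i\in\mathbb Z\}$ for which $8d\le\Delta_a<16d$. Let $d_1<d_2<\cdots$ be the values that occur. They lie in $[\epsilon/2,D]$.

Let $J_d$ count the rounds in which every score is at most $r^\star-4d$. The rounds of type 3 cost at most $16\sum_id_i\,\mathbb EJ_{d_i}$.

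Suppose arm $j$ has $\Delta_j\le2d$. Every round counted by $J_d$ then has all scores at most $r_j-2d$. Apply Lemma 1 at this threshold. The counts with $\hat r_j(n)\ge r_j-d$ contribute $\lesssim d^{-q}$. At the other counts, $z_n>0$ and $Q_n\ge\bar F_n(z_n)$. Therefore
$$\mathbb E[J_d\mid\mathcal Y]\le Cd^{-q}+\min(T,W_j),\tag{10}$$
where $W_j$ is the variable of Lemma 4 for arm $j$. The terms $Cd^{-q}$ cost $\lesssim\sum_id_i^{1-q}\lesssim\epsilon^{1-q}\le L$ in total.

For $i\le3$, use (10) with an optimal arm. Integrating Lemma 4 gives $\mathbb E\min(T,W_j)\lesssim T\epsilon/d_i$. These three scales cost $\lesssim T\epsilon=H$.

For $i\ge4$, we have $d_i\ge8d_1$. So (10) applies both to an optimal arm $j$ and to an arm $j'$ of scale $d_1$. The variables $W_j$ and $W_{j'}$ depend on different reward sequences and are independent. Using $\min(1,u)^2\le u^{3/2}$ and $3/(2q)\le3/4$, we get
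$$\mathbb E\min(T,W_j,W_{j'})\lesssim\int_0^T\Big(\frac\epsilon{d_i}\Big)^{3/2}\Big(\frac Tt\Big)^{3/(2q)}dt\lesssim T\Big(\frac\epsilon{d_i}\Big)^{3/2}.$$
These scales cost $\lesssim T\epsilon\sum_i(\epsilon/d_i)^{1/2}\lesssim H$. This proves the upper bound. Together with Theorem 1, it proves Theorem 3. ∎

## D Regret of Specific Perturbations

**Proof of Corollary 1.** If $n\le T/K$ and $0\le x<b_n$, then $Kn/T\le\min(1,K\bar F(x))$. Hence
$$\mathrm{Over}/L\le\sup_{x\ge0}\ x\min(1,K\bar F(x))^{1/p}.$$
Conversely, fix $x$ with $\bar F(x)>0$, and let $n=\lfloor T\min(\bar F(x),1/K)/2\rfloor$. For large $T$, we have $b_n>x$ and $n^{1/q}\ge x$. Then $\mathrm{Over}/L\gtrsim x\min(1,K\bar F(x))^{1/p}$.

Next,
$$\mathrm{Under}/L=\sup_{x\ge0}\ \theta(x)\,\big(Km(x)/T\big)^{-1/q}.$$
For each $x$, the ratio $m(x)/T$ is at least $\bar F(x)$ and tends to $\bar F(x)$ as $T\to\infty$. Theorem 3 now gives (3). For fixed $K$, the right side of (3) is finite exactly when (4) holds. ∎

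**Entries of Table 1.** In each row with finite $\Gamma_K$, we have $K\bar F\gtrsim\theta^q$, so $\mathrm{Under}\lesssim L$. Thus (2) and the preceding calculation also apply to the signed perturbations in these rows. The entry is $1+\sup_xx\min(1,K\bar F(x))^{1/p}$. In the remaining rows, $K$ is fixed, and the term not computed below is $O(T^{1/p})$.

* *Gaussian model, $v<1/2$.* We have $\bar\Phi\lesssim\bar F^{\,v}$ and $m(x)^{1/2}\ge(T\bar F(x))^v$, so $\mathrm{Under}\lesssim T^{1-v}$. The last part of Theorem 1, with $b_1\le\sqrt{2v\ln T}$, gives the lower bound $T^{1-v-o(1)}$.
* *Robust model, $\lambda<1/q$.* The expression $e^{-x}\max(1,Te^{-x/\lambda})^{-1/q}$ is largest at $x=\lambda\ln T$. Hence $\mathrm{Under}\asymp T^{1-\lambda}$.
* *Pareto, $\alpha<p$.* We have $b_n\asymp(T/n)^{1/\alpha}$. The two terms of the minimum in $\mathrm{Over}$ balance at $n\asymp T^{q/(q+\alpha)}$.
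* *Plain model, Pareto with $\alpha>p$.* Here $\theta(x)m(x)^{-1/q}\asymp\min\{(1+x)^{-p},\ T^{-1/q}(1+x)^{(\alpha-p)/q}\}$. The terms balance at $(1+x)^{q+\alpha}=T$.
* *Plain model, $\mathcal N(0,1)$.* For $x\le\sqrt{\ln T}$, the quantity $\theta(x)m(x)^{-1/q}$ is polynomially small in $T$. It is always at most $(1+x)^{-p}$, and it has that order at $x=\sqrt{2\ln T}$.

**Proof of Corollary 2.** We have $b_n=g_n$ for $n<T$. With $n(x)=\inf\{n:g_n\le x\}$,
$$m(x)=\max\big\{m_0(x),\ \min(T,\lceil n(x)/\kappa(x)\rceil)\big\}.$$
Removing the cap at $T$ changes $\mathrm{Under}$ by at most $T^{1/p}\le L$. The result is
$$T\sup_{n\ge1}\ \sup_{x\ge g_n}\ \theta(x)\max\{m_0(x),\lceil n/\kappa(x)\rceil\}^{-1/q}.$$
The inner expression is comparable to the formula for $w_n$ with $x$ in place of $g_n$. That formula decreases in $x$. ∎

**Proof of Corollary 3.** First let $\nu=1$. The policy in (b) has $G_n=Bn^{-1/p}$, so $b_n=Bn^{-1/p}$ for $n<T$. Algorithm 1 has the same sequence $b_n$ with $B=c(T/K)^{1/p}$. In both cases $\mathrm{Over}\le KB$.

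If $m=m(x)<T$, then $x\ge b_m$, and so
$$\theta(x)m^{-1/q}\le(Bm^{-1/p})^{1-p}\,m^{-1/q}=B^{1-p}.$$
Hence $\mathrm{Under}\le TB^{1-p}+T^{1/p}$. Finally,
$$T^{1/p}\le L=(KB)^{1/q}(TB^{1-p})^{1/p}\le KB+TB^{1-p}.$$
Theorem 3 with $\rho=1$ gives regret at most $C_p(KB+TB^{1-p})$. For general $\nu$, divide the rewards and $B$ by $\nu^{1/p}$. This proves (b), and substituting $B=c(T/K)^{1/p}$ proves (a). ∎

**Constant gaps in the plain model.** Let $T$ be large and $n=\lfloor(T/K)^{1/p}\rfloor$. If $b_n\ge n^{1/q}$, the instance of Appendix A.2 has constant gaps and regret $\gtrsim Kn\asymp L$. Otherwise take $x=n^{1/q}$, so that $m(x)=m_0(x)\asymp n$. The instance of Appendix A.3 then has constant gaps and regret $\gtrsim Tn^{1-p}\asymp L$.
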